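\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ev}{\mathrm{ev}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{The Sharp Sobolev Exponent for Optimal Control Problems\\ in Transport Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
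\maketitle

\begin{abstract}
A density of individuals in $\R^d$, $d\ge2$, is transported by a nonlocal velocity field and steered by a measure of control agents. Bongini and Buttazzo proved that optimal controls exist when the interaction kernels are Lipschitz continuous. We show that, if the individuals repel each other by a Coulomb force, then the remaining kernels may have singularities of class $W^{1,q}$ with $q\ge 2d/(d+1)$. In particular they may be unbounded and attractive. The initial datum is any probability measure, and the agents may be atomic and merely measurable in time. The minimum is taken among the weak solutions that satisfy an a priori $L^q$ bound. For this class of controls the exponent is optimal: for every $1<q<2d/(d+1)$ we construct an evacuation problem with no solution. Without the Coulomb term the sharp condition is $q>d$.
\end{abstract}

\section{Introduction}

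Consider a population with density $\rho(t,x)$, whose members react to each other and to a second population $\nu(t,x)$ of control agents. If both reactions are of convolution type, then $\rho$ solves the continuity equation
\begin{equation}\label{state}
\partial_t\rho+\dive(v\rho)=0,\qquad v=K*\rho+H*\nu,\qquad \rho(0)=\rho_0,
\end{equation}
with a self-interaction kernel $K$ and a cross-interaction kernel $H$. One may think of pedestrians guided by stewards. The agents are to be placed so as to minimize a cost $\J(\nu,\rho)$.

This problem was introduced by Bongini and Buttazzo \cite{BB}. Their main theorem gives a minimizer for every lower semicontinuous cost that is bounded from below, provided that $K$ and $H$ are Lipschitz in space and $\nu$ is Lipschitz in time for some metric inducing the weak* topology. They asked whether singular kernels can be allowed. Fagioli, Kaufmann and Radici \cite{FKR} gave a positive answer for $K=-\nabla W$ and $H=-\nabla V$, where $W$ is even, Lipschitz, $\lambda$-convex and $C^1$ away from the origin, and $V$ is Lipschitz and $C^1$. Thus $K$ may jump at the origin, but both kernels are bounded and $H$ is continuous. To our knowledge this is the strongest earlier result for the problem without diffusion. A version with additive noise is treated in \cite{AMS}.

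In this paper we allow unbounded kernels, and we find the exact amount of Sobolev regularity that the existence theorem needs. Let $d\ge2$, and set
$$N(x)=\frac{x}{|\mathbb S^{d-1}|\,|x|^d},\qquad q_d=\frac{2d}{d+1},$$
so that $N$ is the repulsive Coulomb kernel and $\dive N=\delta_0$. Let $\kappa\ge0$ and $1<q<\infty$. Suppose that $K-\kappa N$ and $H$ are compactly supported $W^{1,q}$ fields, up to bounded Lipschitz terms. We prove (Theorem \ref{th:sharp}) that an optimal control exists for all such kernels, all data and all lower semicontinuous costs bounded from below if and only if
$$q\ge q_d\quad\text{when }\kappa>0,\qquad\qquad q>d\quad\text{when }\kappa=0 .$$
The controls are arbitrary measurable curves of measures with bounded mass on a bounded set. When $\kappa>0$, the states are the weak solutions satisfying an explicit $L^q$ bound, which replaces the a priori Lipschitz bound of \cite{BB}. Every control admits such a state, but we do not claim that it is unique. The existence part (Theorem \ref{th:main}) holds under weaker assumptions, which also cover the kernels of \cite{FKR} and, when $\kappa>0$, agents acting through a repulsive Coulomb force.

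The case $\kappa>0$ is the substantial one. For $K=\kappa N$ and the attractive power law $H(x)=-x|x|^{-1-a}$, we obtain existence when $0\le a<(d-1)/2$ and a counterexample when $(d-1)/2<a<d-1$. The threshold has a simple heuristic explanation. Within a distance $R$, an agent can hold a mass of order $R^{d-1-a}$ against the Coulomb repulsion, and can drag it at a speed of order $R^{-a}$. The resulting flux $R^{d-1-2a}$ is unbounded as $R\to0$ exactly when $a>(d-1)/2$. In that range we show that the whole population can be carried across a strip while the strip stays almost empty at all times.

Singular equations related to \eqref{state} have been studied without a control. We refer to \cite{LZ,MZ,BLL,SV} for the Coulomb flow, to \cite{BV,CCCF} for its version with a fixed attracting target, to \cite{FHS} for locally bounded power-law forces with a fixed background, and to \cite{FI} for two species coupled by Riesz potentials. The equation for the density along trajectories, and the smoothing effect that follows from it, are well known \cite{LZ,BLL,SV}. We also use the renormalization theory of DiPerna and Lions \cite{DL}, which was applied to Coulomb flows in \cite{MZ}, and the symmetrized weak formulation of \cite{Sch}.

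Section \ref{sec:prel} describes the model and Section \ref{sec:kernels} the admissible kernels. The control problem is stated and solved in Section \ref{sec:var}. Section \ref{sec:ev} contains the counterexamples. Two results on the state equation are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Spaces of measures}

Throughout, $d\ge2$, $T,M>0$, and $\Omega\subset\R^d$ is a bounded open set. We write $B_r$ for the open ball of radius $r$ about the origin, and $q'=q/(q-1)$. We fix a smooth radial probability density $\eta$ supported in $B_1$ and put $\eta_r=r^{-d}\eta(\cdot/r)$.

Let $\PP(\R^d)$ be the set of probability measures, with the narrow topology. Let $\M_M(\Ob)$ be the set of nonnegative measures on $\Ob$ of mass at most $M$, which is compact in the weak* topology. Both topologies are induced by the norm
$$\|\mu\|_\flat=\sup\Big\{\int\varphi\,d\mu\ :\ |\varphi|\le1,\ \operatorname{Lip}(\varphi)\le1\Big\}.$$
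The set $\U$ of \emph{controls} consists of all weakly* measurable curves $\nu:[0,T]\to\M_M(\Ob)$, identified when they agree almost everywhere. We give it the weak* topology of the dual of $L^1(0,T;C(\Ob))$, for which it is compact and metrizable.

We need two estimates on the Coulomb kernel. The first is the Hardy--Littlewood--Sobolev inequality \cite{LL}
\begin{equation}\label{HLS}
\iint|x-y|^{1-d}\sigma(x)\sigma(y)\,dx\,dy\le C\|\sigma\|_{L^{q_d}}^2 .
\end{equation}
The second follows by splitting the convolution at the radius $(\mu/k)^{1/d}$:
\begin{equation}\label{field}
0\le\sigma\le k,\quad\int\sigma\le\mu\qquad\Longrightarrow\qquad |N|*\sigma\le Ck^{1-1/d}\mu^{1/d}.
\end{equation}

\subsection{The model}

Let $K,H:[0,T]\times\R^d\to\R^d$ be Borel functions. All convolutions are taken in space.

\begin{definition}\label{def:sol}
Given $\nu\in\U$ and $\rho_0\in\PP(\R^d)$, a \emph{solution} of \eqref{state} is a continuous curve $\rho:[0,T]\to\PP(\R^d)$ starting from $\rho_0$ such that
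$$\int_0^T\!\!\int\big(|K|*\rho_t+|H|*\nu_t\big)\,d\rho_t\,dt<\infty
\qquad\text{and}\qquad
\int_0^T\!\!\int(\partial_t\phi+v\cdot\nabla\phi)\,d\rho_t\,dt=0$$
for every $\phi\in C_c^\infty((0,T)\times\R^d)$.
\end{definition}

By the usual cut-off argument \cite[Section 8.1]{AGS}, every solution satisfies
\begin{equation}\label{balance}
\int\varphi\,d\rho_t-\int\varphi\,d\rho_s=\int_s^t\!\!\int v\cdot\nabla\varphi\,d\rho_r\,dr
\end{equation}
for all bounded $\varphi\in C^1(\R^d)$ with bounded gradient. The population lives in $\R^d$. Its confinement to $\Ob$ can be imposed through the cost, see Remark \ref{rem:BB}.

\section{The class of admissible kernels}\label{sec:kernels}

We call a kernel \emph{regular} if it is bounded and Lipschitz in $x$, uniformly in $t$.

\begin{definition}
For $1<q<\infty$, the class $\KK_q$ consists of the kernels $G^s(x)+G^r(t,x)$, where $G^s\in W^{1,q}(\R^d;\R^d)$ has compact support and $G^r$ is regular. If $q>d$, we take the continuous representative of $G^s$.
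\end{definition}

When $\kappa>0$, the a priori estimate uses only a lower bound on the divergences:
\begin{description}
\item[(D$_q$)] $\kappa>0$, $1<q<\infty$, $K=\kappa N+K^s+K^r$ and $H=H^s+H^r$. The kernels $K^r,H^r$ are regular, with Lipschitz constant at most $\ell$. The fields $K^s,H^s\in L^1(\R^d;\R^d)$ have compact support, and $\dive K^s\ge-g$, $\dive H^s\ge-g$ as distributions, for some nonnegative $g\in L^q(\R^d)$.
\end{description}
We prove existence under either of the following assumptions:
\begin{description}
\item[(A0)] $\kappa=0$ and $K=K^o(x)+K^c(t,x)$. The field $K^o$ is bounded, odd and continuous away from the origin, and $K^c,H$ are bounded and continuous in $x$.
\item[(A1)] Condition (D$_q$) holds with $q\ge q_d$, and $K^s,H^s\in L^{q'}(\R^d;\R^d)$.
\end{description}

\begin{remark}\label{rem:sob}
Let $K-\kappa N$ and $H$ belong to $\KK_q$. If $\kappa=0$ and $q>d$, then (A0) holds. If $\kappa>0$, then (D$_q$) holds with $g=|\dive K^s|+|\dive H^s|$. If moreover $q\ge q_d$, then (A1) holds by the Sobolev embedding, because $q\ge q_d$ is equivalent to $1/q-1/d\le1/q'$.

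The kernel $-x|x|^{-1-a}$, $0\le a<d-1$, belongs to $\KK_q$ for $q<d/(1+a)$. It is therefore allowed by (A1) when $a<(d-1)/2$. Assumption (A1) with $q>d$ also allows $H=N$, which is in no class $\KK_q$.
\end{remark}

The next two results are proved in the Appendix. The first is a standard existence statement for regular data.

\begin{lemma}\label{le:bounded}
Let $\kappa\ge0$, let $K-\kappa N$ and $H*\nu$ be regular, and let $\rho_0$ be a bounded density with compact support. Then \eqref{state} has a bounded solution with compact support. Its velocity is bounded and log-Lipschitz in $x$, and belongs to $L^\infty(0,T;W^{1,2}_\loc)$. The solution is the push-forward of $\rho_0$ by the flow of $v$. Along $\rho_0$-almost every trajectory $X$, the function $w(t)=1/\rho(t,X(t))$ satisfies
\begin{equation}\label{ode}
w'=\kappa-f(t,X)\,w,\qquad f:=-\dive\big((K-\kappa N)*\rho+H*\nu\big).
\end{equation}
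\end{lemma}

The second says that the Coulomb repulsion keeps $\rho_t$ in the same Lebesgue space as $g$, whatever the agents do. Under (D$_q$), set
$$k_0=\frac{2d\ell(1+M)}\kappa,\qquad \bar g=\frac{2(1+M)}\kappa\,g,\qquad
\Lambda_0^q=\Gamma(q+1)\kappa^{1-q}+T^{q-1}\big(qk_0^{q-1}+\|\bar g\|_{L^q}^q\big).$$

\begin{proposition}\label{pr:apriori}
Assume \textup{(D$_q$)}. Let $\nu\in\U$, and let $\rho$ be a solution such that $\rho\in L^\infty_\loc((0,T];L^2)$ and $v\in L^1_\loc((0,T];W^{1,2}_\loc)$. Then $\|\rho_t\|_{L^q}\le\Lambda_0t^{-1/q'}$ for every $t\in(0,T]$.
\end{proposition}

\section{The variational problem}\label{sec:var}

When $\kappa>0$, we assume (D$_q$) and fix any $\Lambda\ge\Lambda_0$. A pair $(\nu,\rho)$ is \emph{admissible} if $\nu\in\U$, $\rho$ is a solution of \eqref{state} and, in the case $\kappa>0$,
\begin{equation}\label{Lq}
\|\rho_t\|_{L^q}\le\Lambda t^{-1/q'}\qquad\text{for all }t\in(0,T].
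\end{equation}
By Proposition \ref{pr:apriori}, the solutions of Lemma \ref{le:bounded} are admissible. If $\kappa>0$ and $K-\kappa N,H\in\KK_q$ with $q\ge2$, then the admissible states are exactly the solutions in $L^\infty_\loc((0,T];L^2)$. Indeed, for these solutions the assumption on $v$ in the proposition follows from the Calder\'on--Zygmund inequality.

The cost $\J:\U\times C([0,T];\PP(\R^d))\to\R\cup\{+\infty\}$ is subject to the analogues of the two assumptions of \cite{BB}:
\begin{description}
\item[(J1)] $\inf\J>-\infty$;
\item[(J2)] $\J(\nu,\rho)\le\liminf_n\J(\nu^n,\rho^n)$ whenever $\nu^n\to\nu$ in $\U$ and $\rho^n_t\to\rho_t$ narrowly for every $t$.
\end{description}

\begin{problem}\label{prob}
Given $\rho_0\in\PP(\R^d)$, minimize $\J(\nu,\rho)$ over all admissible pairs.
\end{problem}

The following lemma gives the compactness of the set of admissible pairs. We include mollified kernels, so that it also produces solutions.

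\begin{lemma}\label{le:compact}
Assume \textup{(A0)} or \textup{(A1)}. Let either $(K_n,H_n)=(K,H)$ for all $n$, or
$$K_n=\kappa N+(K-\kappa N)*\eta_{1/n},\qquad H_n=H*\eta_{1/n}\qquad\text{for all }n.$$
Let $\rho^n$ be a solution for the kernels $K_n,H_n$ and a control $\nu^n\in\U$, with $\rho^n_0\to\rho_0$ narrowly. If $\kappa>0$, assume that each $\rho^n$ satisfies \eqref{Lq}. Then there is an admissible pair $(\nu,\rho)$ such that, along a subsequence, $\nu^n\to\nu$ in $\U$ and $\sup_t\|\rho^n_t-\rho_t\|_\flat\to0$.
\end{lemma}

\begin{proof}
We first bound the flux $F_n(t)=\int(|K_n|*\rho^n_t+|H_n|*\nu^n_t)\,d\rho_t^n$. Under (A0) it is bounded by a constant. Under (A1), interpolation between $L^1$ and $L^q$ gives $\|\rho^n_t\|_{L^{q_d}}\le Ct^{-(d-1)/(2d)}$. Hence, by \eqref{HLS},
\begin{equation}\label{coul}
\iint|x-y|^{1-d}\,d\rho^n_t(x)\,d\rho^n_t(y)\le Ct^{-(d-1)/d}.
\end{equation}
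Moreover, for $G\in L^{q'}$ and a finite measure $\mu\ge0$, H\"older's inequality gives
\begin{equation}\label{holder}
\int|G|*\mu\,d\rho^n_t\le\mu(\R^d)\,\|G\|_{L^{q'}}\Lambda t^{-1/q'}.
\end{equation}
In both cases, therefore, $F_n\le F$ for a fixed $F\in L^1(0,T)$. From \eqref{balance} we obtain
$$\|\rho^n_t-\rho^n_s\|_\flat\le\int_s^tF,\qquad \rho^n_t(\R^d\setminus B_{2r})\le\rho^n_0(\R^d\setminus B_r)+\frac Cr .$$
The theorems of Prokhorov and Ascoli--Arzel\`a and the compactness of $\U$ provide a convergent subsequence. By lower semicontinuity, the limit $\rho$ satisfies \eqref{Lq} when $\kappa>0$. It then satisfies \eqref{coul} and \eqref{holder} as well, and in both cases its flux is integrable. It remains to pass to the limit in the nonlinear terms of the weak formulation, for a fixed test function $\phi$.

Assume (A0). The functions
$$\psi_n(t,y)=\int H_n(t,x-y)\cdot\nabla\phi(t,x)\,d\rho^n_t(x)$$
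are uniformly bounded. For each $t$ they converge, uniformly in $y\in\Ob$, to the function $\psi$ defined in the same way from $H$ and $\rho$. So they converge in $L^1(0,T;C(\Ob))$, and $\iint\psi_n\,d\nu^n_t\,dt\to\iint\psi\,d\nu_t\,dt$. By oddness, the self-interaction term is the integral of
$$\tfrac12K^o_n(x-y)\cdot\big(\nabla\phi(t,x)-\nabla\phi(t,y)\big)+K^c_n(t,x-y)\cdot\nabla\phi(t,x)$$
against $\rho^n_t\otimes\rho^n_t$, where $K_n^o,K_n^c$ are the two parts of $K_n$. The first summand is bounded by $C\min\{1,|x-y|\}$. Thus these functions are uniformly bounded and converge locally uniformly in $(x,y)$ to a continuous function. This term converges too.

Assume (A1). The regular parts are handled as above. The singular parts of $K_n-\kappa N$ and $H_n$ converge in $L^{q'}$ to $K^s$ and $H^s$, and $q'<\infty$. By \eqref{holder}, we may replace them by fixed continuous kernels with compact support. The error is as small as we wish, both for large $n$ and in the limit, so the previous argument applies again. Finally, the Coulomb term equals
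$$\frac\kappa2\int_0^T\!\!\iint N(x-y)\cdot\big(\nabla\phi(t,x)-\nabla\phi(t,y)\big)\,d\rho^n_t(x)\,d\rho^n_t(y)\,dt.$$
Multiply the integrand by a continuous cut-off which vanishes for $|x-y|\le\delta$ and equals one for $|x-y|\ge2\delta$. It becomes bounded and continuous. By \eqref{coul} the integral changes by at most $C\delta$, uniformly in $n$, and the same holds for $\rho$. We conclude by letting $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{theorem}\label{th:main}
Assume \textup{(A0)} or \textup{(A1)}, and let $\rho_0\in\PP(\R^d)$. Then every $\nu\in\U$ belongs to an admissible pair, and Problem \ref{prob} has a solution for every cost satisfying \textup{(J1)} and \textup{(J2)}.
\end{theorem}

\begin{proof}
Fix $\nu\in\U$. Take the mollified kernels of Lemma \ref{le:compact}, and bounded probability densities $\rho_0^n\to\rho_0$ with compact support. Lemma \ref{le:bounded} gives solutions $\rho^n$. If $\kappa>0$, the mollified kernels satisfy (D$_q$) with the same $\ell$ and with $g*\eta_{1/n}$ in place of $g$. This does not increase $\Lambda_0$, so Proposition \ref{pr:apriori} yields \eqref{Lq}. Lemma \ref{le:compact} with $\nu^n=\nu$ then produces an admissible pair $(\nu,\rho)$.

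Now apply Lemma \ref{le:compact}, with fixed kernels, to a minimizing sequence. By (J2) the limit is a minimizer.
\end{proof}

\begin{remark}\label{rem:BB}
Closed constraints can be imposed by setting $\J=+\infty$ where they fail. Examples are $\supp\rho_t\subset\Ob$, a Lipschitz bound on $\rho$ in a Wasserstein distance, and a Lipschitz bound on $\nu$ for a metric inducing the weak* topology. Under the last constraint, convergence in $\U$ implies uniform convergence, so (J2) reduces to the semicontinuity assumption of \cite{BB}. The kernels of \cite{BB}, with the bounded Lipschitz constants assumed there, satisfy (A0) after a truncation outside $\Ob-\Ob$. The kernels of \cite{FKR} satisfy (A0) as they stand. Theorem \ref{th:main} therefore contains the existence of minimizers in both papers.
\end{remark}

In the scale of Sobolev spaces, Theorem \ref{th:main} cannot be improved.

\begin{theorem}\label{th:sharp}
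Let $d\ge2$, $\kappa\ge0$ and $1<q<\infty$. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item Problem \ref{prob} has a solution for all $T,M,\Omega,\rho_0$, all kernels with $K-\kappa N,H\in\KK_q$, and all costs satisfying \textup{(J1)} and \textup{(J2)}.
\item Either $\kappa>0$ and $q\ge2d/(d+1)$, or $\kappa=0$ and $q>d$.
\end{enumerate}
If \textup{(ii)} fails, there is a counterexample to \textup{(i)} which remains one when the controls are required to be $1$-Lipschitz for a suitable metric inducing the weak* topology of $\M_M(\Ob)$.
\end{theorem}

That (ii) implies (i) follows from Theorem \ref{th:main} and Remark \ref{rem:sob}. The rest is proved in the next section.

\section{An evacuation problem without solutions}\label{sec:ev}

\subsection{The cost functional}

A crowd starts in $\{x_1\le1\}$ and has to reach $\{x_1\ge2\}$, spending as little time as possible in the strip between. The corresponding cost is
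$$\J_\ev(\rho)=\int_0^T\rho_t(\{1<x_1<2\})\,dt+\rho_T(\{x_1<2\}).$$
It is nonnegative, and it satisfies (J2) by Fatou's lemma, since both sets are open.

\begin{lemma}\label{le:positive}
If $\rho_0(\{x_1\le1\})=1$, then $\J_\ev(\rho)>0$ for every solution of \eqref{state}.
\end{lemma}

\begin{proof}
Suppose that the first term vanishes. Apply \eqref{balance} to a smooth nonincreasing function of $x_1$ which equals $1$ for $x_1\le1$ and $0$ for $x_1\ge2$. The right-hand side is zero, so the second term of $\J_\ev$ equals $1$.
\end{proof}

It is thus enough to find admissible pairs with $\J_\ev\to0$. Note that Lemma \ref{le:positive} does not use \eqref{Lq}, so dropping that constraint would not restore existence. The next lemma takes care of the Lipschitz constraint on the controls.

\begin{lemma}\label{le:metric}
Let $\nu^n\in\U$ be Lipschitz curves for $\|\cdot\|_\flat$ which converge uniformly to a constant $\bar\nu\in\M_M(\Ob)$. Then there is a metric inducing the weak* topology of $\M_M(\Ob)$ for which every $\nu^n$ is $1$-Lipschitz.
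\end{lemma}

\begin{proof}
Let $V_n>0$ be a Lipschitz constant of $\nu^n$, and choose $0<\delta_n\to0$ with $\|\nu^n_t-\bar\nu\|_\flat\le\delta_n$. For $s>0$, let $\zeta(s)$ be the minimum of $1$ and of the finitely many numbers $1/(2\delta_nV_n)$ with $\delta_n\ge s$. Put
$$\omega(s)=\int_0^s\zeta,\qquad \Psi(\mu)=\omega\big(\|\mu-\bar\nu\|_\flat\big)(\mu-\bar\nu).$$
The map $\Psi$ is continuous, and it is injective because $s\omega(s)$ is strictly increasing. By compactness, the metric $\|\Psi(\mu)-\Psi(\mu')\|_\flat$ induces the weak* topology. On the ball of radius $\delta_n$ about $\bar\nu$, the Lipschitz constant of $\Psi$ is at most $2\delta_n\sup_{(0,\delta_n]}\zeta\le1/V_n$.
\end{proof}

\subsection{Crossing an almost empty strip}

\begin{theorem}\label{th:ferry}
Let $\kappa>0$, $(d-1)/2<a<d-1$, $K=\kappa N$ and $H(x)=-x|x|^{-1-a}$. Let $\rho_0$ be the uniform probability density on the ball with centre $-e_1$ and radius $1/4$. There are $T,M,\Omega$, controls $\nu^n\in\U$ with $H*\nu^n$ regular, and bounded solutions $\rho^n$ with compact support, such that
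$$\sup_{0\le t\le T}\rho^n_t(\{1<x_1<2\})\to0,\qquad\rho^n_T(\{x_1<2\})\to0 .$$
Each $\nu^n$ is Lipschitz for $\|\cdot\|_\flat$, and $\nu^n$ converges uniformly to a constant multiple of $\delta_0$.
\end{theorem}

We use two agents. A fixed one draws the population to the origin. A light one, the \emph{ferry}, takes the population from there across the strip in small packets. The difficulty is to control the Coulomb field of the packets already delivered and of the mass lost on the way. For this purpose the packets are placed on a lattice, and each trip begins with a few pauses which make the losses negligible.

\begin{proof}
Multiplying $\kappa$ and $\nu$ by the same factor only rescales time. It therefore suffices to treat $M=2$ and one small value of $\kappa\in(0,1]$, depending on $d$ and $a$. Constants $C$ depend only on $d$ and $a$, while constants $C_\kappa$ may also depend on $\kappa$. The integer $n$ is large, and $o(\cdot)$ refers to $n\to\infty$ with $\kappa$ fixed.

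\medskip\noindent\emph{Step 1: the parameters.}
Put $b=d-1-a$, so that $0<b<a$ and $a>1/2$. We have $\dive H=-b|x|^{-1-a}$. Write
$$H_r:=H*\eta_r=-U_r(|x|)\frac x{|x|},\qquad f_r:=-\dive H_r>0 .$$
The function $f_r$ is radial, and $\Phi_r(s):=s^{d-1}U_r(s)$ satisfies $\Phi_r(0)=0$ and $\Phi_r'=s^{d-1}f_r$. Directly from the convolutions we get, for some $c_0=c_0(a)>0$,
\begin{equation}\label{moll}
0\le U_r(s)\le C(r+s)^{-a},\qquad f_r(s)\le C(r+s)^{-1-a},\qquad U_r(s)\ge c_0s^{-a}\ \text{ if }s\ge2r.
\end{equation}
Fix an integer $T\ge2^{a+2}/c_0+1$. Then fix $L\ge11T+4$ so large that $|H_r|\le1/8$ on $\{x_1\ge L-11T\}$ for every $r$. Fix $p\in(b,a)$, a number $\varepsilon>0$ with
$$(4a+8)\varepsilon<\min\{a-p,\ (p-b)/d\},$$
and an integer $l_*\ge2(d^2+d)/\varepsilon$. Define
$$h=\frac1n,\quad\tau=h^d,\quad R=\tau^{1/p},\quad D=R^{1-4\varepsilon},\quad m=R^\varepsilon,\quad u=\frac{c_0m}{2(2R)^a}.$$
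The ferry will have radius $R$, mass $m$ and speed $u$, and will leave once in each period of length $\tau$. Comparing exponents, we find $R=o(h)$, $R^d\le\tau\le m$, and
\begin{gather}
\frac1u+\frac{D^{1+a}}m=o(\tau),\qquad D^{-a}R^{-\varepsilon}=o(u),\label{par1}\\
R^{-(1+a)(1-1/d)}\tau^{1/d}+\tau^{-1+1/d}+D^{1/2-a}=o(m^2D^{-a}).\label{par2}
\end{gather}
For \eqref{par2}, note that the first term equals $R^{-a+(p-b)/d}$ and that $m^2D^{-a}=R^{-a+(4a+2)\varepsilon}$. Finally, by \eqref{moll} there is $\lambda=\lambda(d,a)\ge2$ such that $mU_R(s)\le u/20$ for $s\ge\lambda R$.

\medskip\noindent\emph{Step 2: the control.}
Except during the transitions described in (3) below, the control is
$$\nu_t=\eta_D+m\,\eta_R(\cdot-y(t)),$$
where $y(t)$ is the position of the ferry. We build the control and the solution together, applying Lemma \ref{le:bounded} on successive time intervals. Trajectories starting in $\supp\rho_0$ are called particles, and their mass is measured by $\rho_0$.

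A particle is \emph{incoming} until it first reaches $\overline B_{2D}$. At that moment it \emph{arrives} and becomes \emph{waiting}. Incoming and waiting particles are called \emph{active}. An active particle may become \emph{discarded} or \emph{delivered}, according to the rules below, and then keeps that label forever. The labels do not affect the equation.

Divide $[0,T]$ into \emph{windows} $[ih,(i+1)h]$, $0\le i<Tn$. Each window consists of $n^{d-1}$ \emph{cycles} $[j\tau,(j+1)\tau]$, which we label by $z\in\{0,\dots,n-1\}^{d-1}$. If cycle $j$ lies in window $i$ and has label $z$, its destination is
$$P_j=(L-10ih,\ 10hz).$$
At the beginning of cycle $j$ the ferry leaves the origin on the following trip.
\begin{enumerate}[(1)]
\item For $l=1,\dots,l_*$ it makes a \emph{hop} of length $10D$ in the direction $e_1$ at speed $u$, followed by a \emph{pause}. The pause ends as soon as the active particles in the \emph{shell} $\{2R<|x-y|<10\lambda R\}$ have mass at most $R^{\varepsilon l/2}$, and in any case after a time $R^{1-\varepsilon}/u$. We call $s_l$ the time at which it ends.
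\item At time $s_{l_*}$ the active particles in the shell are discarded. The ferry then moves at speed $u$ along three segments: to $3e_1$, to $(3,10hz)$, and to $P_j$.
\item In a \emph{transition} of duration $R^{3d}$, the measure $m\eta_R(\cdot-P_j)$ is changed into $m\eta_R$ by linear interpolation. At its end we declare delivered the active particles that were within distance $2R$ of $P_j$ at its beginning. They form \emph{packet} $j$.
\end{enumerate}
The trip takes a time at most $C/u=o(\tau)$. The ferry then rests at the origin until the next cycle. These controls are supported in a fixed ball $\Omega$, are Lipschitz for $\|\cdot\|_\flat$, and satisfy $\|\nu_t-\delta_0\|_\flat\le D+m$.

In \eqref{ode} we have $0\le f\le CR^{-1-a}$, and therefore
\begin{equation}\label{sup}
\rho\le C_\kappa R^{-1-a}.
\end{equation}
Let $E=\kappa N*\rho$. By the \emph{field} of a set of particles we mean their contribution to $E$. Put
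$$\Sigma=\{x:\ x_1\le-|x|/2,\ 2D\le|x|\le2\},\qquad\theta=c_0/40,$$
and consider the following properties:
\begin{description}
\item[(B1)] $|E(t,x)|\le(\theta|x|^{1/2}+m)|x|^{-a}$ for $x\in\Sigma$;
\item[(B2)] $|E(t,x)|\le m^2D^{-a}$ for $x\in\R^d$;
\item[(B3)] after its delivery, a particle travels a length at most $h/2$ in each window.
\end{description}
In Steps 3--7 we assume that they hold up to some time $t_*\in[0,T]$, and all statements refer to times up to $t_*$. We show that the three bounds then hold with an extra factor $1/2$.

\medskip\noindent\emph{Step 3: incoming particles.}
Let $X$ be an incoming particle. It starts in $\Sigma$. The ferry always has $y_1\ge0$, and so do both of its copies in a transition. Hence $|X-y|\ge|X|/2$ as long as $X\in\Sigma$. By (B1) and \eqref{moll}, the perturbation $e=v(t,X)-H_D(X)$ then satisfies
$$|e|\le(\theta|X|^{1/2}+Cm)|X|^{-a}\le\tfrac12c_0|X|^{-a}.$$
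So $\frac d{dt}|X|\le-\frac12c_0|X|^{-a}$. Using $|X|$ as the variable of integration, we get
\begin{equation}\label{angle}
\int\frac{|e|}{|X|}\,dt\le\frac2{c_0}\int_{2D}^2(\theta r^{1/2}+Cm)\frac{dr}r\le\frac14,\qquad
\int\frac{m\,dt}{|X|^{1+a}}\le Cm\log\frac1D\le1 .
\end{equation}
Since $H_D$ is radial, the angle between $X$ and $-e_1$ stays below $\arcsin\frac14+\frac14<\frac\pi3$. Thus $X$ remains in $\Sigma$ until it arrives, and it is no longer incoming at time $T-1$.

By \eqref{ode} and the identity $\Phi_D'/\Phi_D=f_D/U_D$,
$$\frac d{dt}\log\big(\rho(t,X)\Phi_D(|X|)\big)=-\kappa\rho+(f-f_D)+\frac{f_D}{U_D}\,e\cdot\frac X{|X|}\le\frac{Cm}{|X|^{1+a}}+\frac{C|e|}{|X|}.$$
Together with \eqref{angle} and \eqref{moll}, this gives
\begin{equation}\label{incoming}
\rho(t,X)\le C|X|^{-b}\qquad\text{for incoming particles}.
\end{equation}
A particle arriving during $(t,t+s]$, with $s\le D^{1+a}$, lies at time $t$ in $\{2D<|x|\le2D+CsD^{-a}\}$. By \eqref{incoming}, such particles have mass at most $CD^{-b}D^{d-1}sD^{-a}=Cs$. By subdivision,
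\begin{equation}\label{rate}
\text{the mass arriving in any time interval of length $s$ is at most $Cs$.}
\end{equation}

\medskip\noindent\emph{Step 4: the losses in one trip.}
We argue by induction on the cycles, and assume that all waiting particles lie in $\overline B_{2D}$ at the beginning of the current cycle. Write $\xi=X-y$. By (B2), the part of the velocity that is not due to the ferry is at most $CD^{-a}=o(u)$. Before the transition, \eqref{moll} and the choice of $u$ and $\lambda$ therefore give three facts.
\begin{enumerate}[(a)]
\item A particle with $|\xi|\le2R$ keeps this property, because $mU_R(2R)\ge2u$.
\item A particle with $|\xi|\ge\lambda R$ has speed at most $u/10$.
\item During a pause, $\frac d{dt}|\xi|\le-u/C$ whenever $2R\le|\xi|\le10\lambda R$. So in each pause a particle spends a time at most $CR/u$ in the shell.
\end{enumerate}

We claim that every active particle has $\xi_1\le2\lambda R$ at each time $s_l$. At the beginning of the trip $\xi_1\le2D$. During a hop, (b) gives $\xi_1'\le-9u/10$ whenever $\xi_1\ge\lambda R$, so $\xi_1\le\lambda R$ at the end of the hop. During the pause the ferry does not increase $\xi_1$ when $\xi_1>0$. Hence, by \eqref{par1},
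$$\xi_1\le\lambda R+CD^{-a}R^{1-\varepsilon}/u\le2\lambda R\le2D$$
at its end. The claim follows by iteration.

Say that an active particle is \emph{left behind} at time $s_l$ if $|\xi(s_l)|\ge10\lambda R$. For such a particle and $\sigma\ge0$, the claim gives
$$|\xi(s_l)-\sigma e_1|^2\ge100\lambda^2R^2-4\lambda R\sigma+\sigma^2\ge(6\lambda R+\sigma/2)^2 .$$
By (b) and continuity, while the ferry keeps moving in the direction $e_1$ we have
\begin{equation}\label{behind}
|\xi(t)|\ge6\lambda R+\tfrac25u(t-s_l).
\end{equation}
If $l<l_*$, then $|\xi|\ge4D$ at the end of the next hop. In the following pause the particle moves by at most $R^{1-\varepsilon}=o(D)$, so it does not enter the shell.

In view of (a), the only active particles that can visit the shell in pause $l+1$ are those which were in it at time $s_l$. It follows by induction on $l$ that the active mass in the shell at time $s_l$ is at most $R^{\varepsilon l/2}$. Indeed, the active particles visiting the shell in pause $l$ have mass at most $R^{\varepsilon(l-1)/2}$, trivially so for $l=1$. If the threshold were not reached, then (c) would give
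$$R^{\varepsilon l/2}\,R^{1-\varepsilon}/u\le CR^{\varepsilon(l-1)/2}\,R/u,$$
which is false for large $n$. Each trip therefore discards a mass at most $R^{d^2+d}$.

\medskip\noindent\emph{Step 5: waiting particles.}
Put $D'=30l_*D$. Part (1) of the trip lasts at most $20l_*D/u$, and during it $|y|\le10l_*D$. By (b), the waiting particles stay in $B_{20l_*D}$ up to time $s_{l_*}$. At that time, each remaining active particle either has $|\xi|\le2R$ or is left behind.

Those of the first kind form the \emph{load}. By (a) they are carried to $P_j$ and delivered. They stay within $3R$ of $P_j$ in the transition, since $|v|\le CR^{-a}$.

Those of the second kind have speed at most $u/10$ while the ferry is on its first segment, by \eqref{behind}. So a waiting one cannot reach $\partial B_{D'}$ before $|y|\ge100l_*D>2D'$. From then until the end of the cycle, the ferry (or each of its copies) is centred either outside $B_{2D'}$ or at the origin. The radial velocity on $\partial B_{D'}$ is then at most
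$$-(c_0-Cm)(D')^{-a}+m^2D^{-a}<0.$$
Thus all waiting particles except the load remain in $B_{D'}$.

While the ferry rests at the origin, the radial velocity in $\{2R\le|x|\le D'\}$ is at most
$$-c_0m|x|^{-a}+m^2D^{-a}\le-\tfrac12c_0m|x|^{-a}.$$
A waiting particle therefore moves inwards, enters $\overline B_{2R}$ within a time $CD^{1+a}/m=o(\tau)$, and stays there. At the end of the cycle, the waiting particles that arrived before its midpoint are in $\overline B_{2R}$, and the others are in $\overline B_{2D}$. This closes the induction on the cycles. By (a), the former are delivered in the next trip, so no particle waits longer than $2\tau$. By \eqref{rate},
\begin{equation}\label{mass}
\text{the waiting particles have mass at most $C\tau$, and so does each packet.}
\end{equation}
There are $T/\tau\le TR^{-d}$ trips, so the total discarded mass is at most $TR^{d^2}$. By \eqref{field} and \eqref{sup},
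\begin{equation}\label{junk}
\text{the field of the discarded particles is at most $C_\kappa R$ everywhere.}
\end{equation}

\medskip\noindent\emph{Step 6: delivered particles.}
Let $X$ belong to packet $j$, delivered in window $i$. By (B3),
\begin{equation}\label{near}
|X-P_j|\le3R+(\gamma+1)h/2\le(\gamma+1)h\qquad\text{in window }i+\gamma .
\end{equation}
In particular $X_1\ge L-11T\ge4$. So $|H_D(X)|\le1/8$ and $f_D(X)\le C$, and the active particles other than the load produce at $X$ a field at most $\kappa$.

We next estimate the effect of the ferry and its load. Let $Z(t)$ be the sum of three quantities at the point $X(t)$: the size of the velocity due to the ferry, the contribution of the ferry to $f$, and the size of the field of the load. Outside the third segments and the transitions we have $Z\le Cm$. Consider the third segment of a later trip, in window $i+\gamma$. If $\gamma=0$, that trip has a different label $z$. If $\gamma\ge1$, then $y_1\le L-10(i+\gamma)h$. In both cases
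$$|y-P_j|\ge10h\max\{1,\gamma\}.$$
By \eqref{near}, the ferry and its load are at distance at least $|y-P_j|/2$ from $X$. Since $\tau\le m$, we get
$$Z\le Cm|y-P_j|^{-\beta},\qquad\beta=\max\{1+a,\ d-1\}<d .$$
The third segments in one window are parallel and form a grid of spacing $10h$. Comparing the sum over them with an integral, their contribution to $\int Z\,dt$ is at most
$$\frac{Cm}u\,h^{1-d}\int_{B_C}|x|^{-\beta}\,dx\le\frac{Ch}{u\tau}=o(h).$$
The transitions in one window contribute at most $C(h/\tau)R^{3d}R^{-d}=o(h)$. Thus $\int Z\,dt=o(h)$ in each window, uniformly. In particular $\int f(t,X)\,dt\le C$ over the whole time after delivery, and \eqref{ode} gives
\begin{equation}\label{age}
\rho(t,X)\le\frac C{\kappa s}\qquad\text{at a time $s$ after delivery}.
\end{equation}

It remains to estimate the field of the delivered particles along $X$ during a window $i'$. For $G=2,4,8,\dots$, group together the packets delivered in the windows $i'-\gamma$ with $G\le\gamma<2G$, and put $\alpha=Gh\le T$. These packets were delivered at least a time $\alpha/2$ earlier, so their density is at most $C/(\kappa\alpha)$. They lie within $2\alpha$ of their destinations, which belong to at most $G$ layers of a lattice of spacing $10h$. By \eqref{mass}, their mass in any ball of radius $r\ge\alpha$ is at most
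$$C\tau G(r/h)^{d-1}=C\alpha r^{d-1}.$$
Apply \eqref{field} in the ball of radius $\alpha$ about $X$, and sum over dyadic annuli outside it. The field of the group is at most
$$C\kappa(\kappa\alpha)^{-1+1/d}\alpha+C\kappa\alpha(1+|\log\alpha|)\le C\kappa^{1/d}\alpha^{1/d}.$$
The sum over all groups is at most $C\kappa^{1/d}$.

The packets delivered in the windows $i'$ and $i'-1$ lie within $2h$ of their destinations. By (B3), $X$ stays within $h/2$ of a point $x_0$ during window $i'$. At most $C$ of these destinations are within $5h$ of $x_0$. By \eqref{field}, \eqref{mass} and \eqref{age}, the field of each corresponding packet has time integral at most
$$C\int_0^{2h}s^{-1+1/d}\tau^{1/d}\,ds=o(h).$$
The other destinations $P$ lie in two layers of the lattice, so the field of their packets at $X$ is at most
$$C\tau\sum_P|P-x_0|^{1-d}\le Ch\log n=o(1).$$

Adding all contributions, including \eqref{junk}, we see that $X$ travels a length at most
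$$h/8+C\kappa^{1/d}h+o(h)\le h/4$$
in each window, provided that $\kappa$ is small and $n$ is large. This improves (B3).

\medskip\noindent\emph{Step 7: the bounds on the field.}
By \eqref{incoming}, the incoming particles have density at most $C(D+|x|)^{-a-1/2}$. Since $1<a+\frac12<d$, their field is at most
\begin{equation}\label{infield}
C\kappa(D+|x|)^{1/2-a}.
\end{equation}
By \eqref{field}, \eqref{sup} and \eqref{mass}, the field of the waiting particles and of the two latest packets is at most $C_\kappa R^{-(1+a)(1-1/d)}\tau^{1/d}$. All other packets were delivered at least a time $\tau$ earlier. By \eqref{age} and \eqref{field}, their total field is at most $C_\kappa\tau^{-1+1/d}$. With \eqref{junk} and \eqref{par2} we obtain $|E|=o(m^2D^{-a})$, which improves (B2).

Now let $x\in\Sigma$. The delivered particles produce at $x$ a field at most $\kappa$. Together with \eqref{infield}, this is at most $\frac\theta2|x|^{1/2-a}$ if $\kappa$ is small. The discarded particles contribute $o(m)|x|^{-a}$. If $|x|\le2D'$, the waiting particles contribute $o(m^2D^{-a})=o(m)|x|^{-a}$. If $|x|>2D'$, they are at distance at least $|x|/3$ from $x$ by Step 5, and contribute at most
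$$C\tau|x|^{1-d}\le CR^{p-b}|x|^{-a}=o(m)|x|^{-a}.$$
This improves (B1).

\medskip\noindent\emph{Step 8: conclusion.}
At time $0$ all particles are incoming, and (B1)--(B3) hold by \eqref{infield}. For fixed $n$, the density and the velocity are bounded, so $E$ is uniformly continuous in $(t,x)$. The improved bounds then show that the largest time up to which (B1)--(B3) hold is $T$.

The strip $\{1<x_1<2\}$ contains only waiting and discarded particles, so its mass never exceeds $C\tau+TR^{d^2}$. At time $T$ every particle is delivered or discarded. Hence $\rho_T(\{x_1<2\})\le TR^{d^2}$.
\end{proof}

\subsection{Sharpness of the exponents}

\begin{proof}[End of the proof of Theorem \ref{th:sharp}]
Let $\kappa>0$ and $1<q<q_d$. Choose $a$ with $(d-1)/2<a<d/q-1$. Then $a<d-1$, and the kernel $H$ of Theorem \ref{th:ferry} belongs to $\KK_q$. The pairs constructed there are admissible by Proposition \ref{pr:apriori}, and $\J_\ev(\rho^n)\to0$.

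Let $\kappa=0$ and $1<q\le d$. Take $T=M=1$, $\Omega=B_5$, $\rho_0=\delta_0$, $K=0$ and
$$H(x)=\chi(x)\log\log(1/|x|)\,e_1,\qquad H(0)=0,$$
where $0\le\chi\in C_c^\infty(B_{1/4})$ equals one near the origin. Then $H\in W^{1,d}$, so $H\in\KK_q$. We have $(H*\eta_r)(0)=c(r)e_1$, where $c$ is continuous and $c(r)\to\infty$ as $r\to0$. For large $n$ choose $r<1$ with $c(r)=6n^2$, and set
$$m_n(t)=\frac{(1-nt)_+}n,\qquad x_n(t)=6n^2e_1\int_0^tm_n,\qquad\nu^n_t=m_n(t)\,\eta_r(\cdot-x_n(t)).$$
Then $\rho^n_t=\delta_{x_n(t)}$ is a solution, and $x_n(t)=3e_1$ for $t\ge1/n$. So $\J_\ev(\rho^n)\le1/n$. The controls are Lipschitz for $\|\cdot\|_\flat$ and converge uniformly to $0$.

In both cases the infimum of $\J_\ev$ is zero, and by Lemma \ref{le:positive} it is not attained. Lemma \ref{le:metric} gives the last assertion of the theorem.
\end{proof}

\section{Concluding remarks}

A Coulomb repulsion of any positive strength lowers the Sobolev exponent needed for the existence of optimal controls from $q>d$ to $q\ge2d/(d+1)$. Several questions remain open.

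The sharpness concerns controls that are unconstrained in time, or Lipschitz for a weak* metric adapted to the example. The states in the counterexamples are not uniformly Lipschitz in time. We do not know the optimal exponent when the controls obey a fixed Lipschitz bound for $\|\cdot\|_\flat$, and it may be smaller. Also, the endpoint $q=q_d$ is included in our existence theorem, but the power law with $a=(d-1)/2$ just fails to belong to $\KK_{q_d}$, and our results do not decide this case.

We have minimized over pairs $(\nu,\rho)$ and have not addressed the uniqueness of the state for a given singular control. Finally, walls enter our setting only as state constraints. It would be interesting to treat a dynamics in which the velocity is projected at the boundary, where mass can accumulate and \eqref{Lq} can no longer be expected.

\appendix

\section{Existence and a priori estimates for \eqref{state}}

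We use two facts from the theory of DiPerna and Lions \cite{DL} for the linear equation $\partial_t\rho+\dive(v\rho)=0$ on a time interval $I$.
\begin{description}
\item[(DL1)] Let $\rho\in L^\infty(I;L^2)$ be a distributional solution, with $v\in L^1(I;W^{1,2}_\loc)$. If $\beta\in C^1(\R)$ and both $\beta'(s)$ and $s\beta'(s)-\beta(s)$ are bounded, then
$$\partial_t\beta(\rho)+\dive(v\beta(\rho))+(\rho\beta'(\rho)-\beta(\rho))\dive v=0 .$$
\item[(DL2)] Let $v\in L^1(0,T;W^{1,1}_\loc)$ be bounded, with bounded divergence. Then every bounded initial density has a unique bounded solution. It is transported by the flow $X$ of $v$, and
$$\rho(t,X_t(x))=\rho_0(x)\exp\Big(-\int_0^t\dive v(s,X_s(x))\,ds\Big)\qquad\text{for a.e. }x.$$
\end{description}

\begin{proof}[Proof of Lemma \ref{le:bounded}]
For a curve $\sigma$ of probability densities, put $v[\sigma]=K*\sigma+H*\nu$. There is a constant $c$, independent of $\sigma$, such that $|\dive v[\sigma]-\kappa\sigma|\le c$. Let $k=\|\rho_0\|_{L^\infty}e^{cT}$. By \eqref{field} there is $V$ such that $|v[\sigma]|\le V$ whenever $\sigma\le k$. For such $\sigma$, the classical estimates for the Newtonian potential show that $v[\sigma]$ is log-Lipschitz and in $W^{1,2}_\loc$, uniformly in time.

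Let $\supp\rho_0\subset B_r$. Let $\mathcal C$ be the set of curves of probability densities $\sigma\le k$ which start from $\rho_0$, are supported in $\overline B_{r+VT}$, and are $V$-Lipschitz for $\|\cdot\|_\flat$. This set is nonempty, convex and compact for uniform convergence. Given $\sigma\in\mathcal C$, let $S\sigma$ be the solution given by (DL2) for the velocity $v[\sigma]$. Since $\dive v[\sigma]\ge-c$ and $|v[\sigma]|\le V$, we have $S\sigma\in\mathcal C$.

If $\sigma^n\to\sigma$ in $\mathcal C$, then $v[\sigma^n](t)\to v[\sigma](t)$ locally uniformly for every $t$. Every limit point of $S\sigma^n$ thus solves the linear equation with velocity $v[\sigma]$, and equals $S\sigma$ by uniqueness. So $S$ is continuous, and Schauder's theorem gives a fixed point $\rho$. The formula in (DL2) yields $w'=w\dive v=w(\kappa\rho-f)$, which is \eqref{ode}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:apriori}]
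Put $F_t=g*(\rho_t+\nu_t)$. By (D$_q$) and the definition of $k_0$,
$$\dive v\ge\kappa\rho-F-\kappa k_0/2 .$$
The function $2F_t/\kappa$ is bounded by an average of translates of $\bar g$. Jensen's inequality gives, for every $t$ and $k>0$,
\begin{equation}\label{jensen}
\int(2F_t/\kappa-k)_+\,dx\le\int(\bar g-k)_+\,dx=:G_k .
\end{equation}

Fix $k>k_0$ and let $A_k(t)=\int(\rho_t-k)_+\,dx$. Apply (DL1) with convex functions $\beta$ that vanish on $(-\infty,k]$ and have slope one on $[k+\delta,\infty)$, and let $\delta\to0$. We obtain
$$\partial_t(\rho-k)_++\dive\big(v(\rho-k)_+\big)=-k\mathbf 1_{\{\rho>k\}}\dive v\le-k\mathbf 1_{\{\rho>k\}}\big(\kappa\rho-F-\kappa k/2\big).$$
We may integrate this over $\R^d$, because $|v|\rho$ is integrable and $\{\rho_t>k\}$ has measure at most $1/k$. By \eqref{jensen}, in the sense of distributions on $(0,T)$,
$$A_k'\le-\kappa kA_k+k\int(F_t-\kappa k/2)_+\,dx\le-\kappa k(A_k-G_k).$$
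Since $A_k\le1$, it follows that
$$A_k(t)\le e^{-\kappa kt}+G_k\qquad\text{for a.e. }t .$$
For $k\le k_0$ we simply use $A_k\le1$. The identity $s^q=q(q-1)\int_0^\infty k^{q-2}(s-k)_+\,dk$ now gives, for almost every $t$,
$$\|\rho_t\|_{L^q}^q\le qk_0^{q-1}+\Gamma(q+1)(\kappa t)^{1-q}+\|\bar g\|_{L^q}^q\le\Lambda_0^q\,t^{1-q}.$$
The estimate extends to every $t\in(0,T]$, since $\rho$ is narrowly continuous and the $L^q$ norm is lower semicontinuous.
\end{proof}

\end{document}
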